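\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\Deadp}{\mathit{Deadp}}
\newcommand{\Deada}{\mathit{Deada}}
\newcommand{\Isp}{\mathit{Isp}}
\newcommand{\Isa}{\mathit{Isa}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\ut}{\underline{t}}
\newcommand{\up}{\underline{p}}

\title{A short proof of convexity for interleavings in safe\\
\{P,A\}-Time Petri nets with strong semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a class of the Contracted State Class Graph of a safe P-Time or A-Time Petri net
with strong semantics, and a set of transitions that are firable from it and pairwise not in
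conflict. Boucheneb and Barkaoui showed that the classes reached by the interleavings of this
set have a nonempty union, which is again a state class and can be computed directly. This
paper gives a shorter proof. One identity, relating the earliest date before a firing to the
earliest date after it, yields convexity for both models. A pointwise minimum of solutions
yields nonemptiness. For P-Time nets we obtain exactly the published formula for the union.
For A-Time nets the published formula lacks a family of constraints, and we prove the
corrected one.
\end{abstract}

\section{Introduction}

Time Petri nets describe concurrent systems whose actions must respect delays. The delays are
intervals, attached to places (P-TPN), to transitions (T-TPN) or to arcs (A-TPN); the three
models are compared in \cite{BR08}. Under the strong semantics, which is the one used here,
time cannot pass the upper bound of a pending interval.

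Reachability analysis of these nets groups states into classes, each given by a marking and a
system of difference constraints. The Contracted State Class Graph (CSCG) \cite{BRa07} keeps
only the constraints between two variables. Different orders of the same concurrent
transitions usually reach different classes, and this contributes to the state explosion.
These classes can be merged without loss when their union is itself a class.

Ben Salah, Bozga and Maler \cite{BBM06} proved that such a union is always a zone in networks
of timed automata. Govind, Herbreteau, Srivathsan and Walukiewicz \cite{GHSW19} later obtained
this zone from a second semantics, with one local time per process. For T-TPN the union need
not be convex, and sufficient conditions are given in \cite{BB09,BB13}. For the CSCG of safe
P-TPN and A-TPN, Boucheneb and Barkaoui \cite{BB10} proved convexity for every set of firable
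transitions that are not in conflict. Their proof is the only one we know for these nets. It
writes the firing condition of a sequence as five blocks of constraints, derives three families
of implied inequalities, and uses them to shrink one block and enlarge another. The calculation
is then carried out a second time for A-TPN.

This paper replaces both calculations with the identity
\[
 \text{earliest date before a firing}
 \;=\;\min(\text{date of the firing},\ \text{earliest date after it}).
\]
The identity does not mention places or arcs, so it serves both models. The last step of the
proof, which takes the union over all orders of the firing dates, is that of
\cite{BBM06,BB10}; ordering concurrent events by date is also used in \cite{AL00} and
\cite[Lemma~10]{GHSW19}. We also prove that every interleaving is firable. In \cite{BB10} this
is inferred from the absence of conflict, which by itself gives only enabledness. Our argument
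uses the classical fact that solutions of difference constraints are closed under pointwise
minimum (see, e.g., \cite{FK11}). Apart from the definitions, nothing is taken from
\cite{BB10} without proof.

Section~2 recalls the P-TPN model and its CSCG, and proves Theorem~1 of \cite{BB10}. Section~3
applies the same proof to A-TPN, and shows that the formula in Theorem~2 of \cite{BB10} needs a
correction. Section~4 concludes.

\section{P-Time Petri Nets}

\subsection{Definition and behavior}

A P-TPN is a tuple $(P,T,\Pre,\Post,M_0,\Isp)$. Here $P$ and $T$ are the finite sets of places
and transitions, $\Pre(t),\Post(t)\subseteq P$ are the input and output places of $t$, and
$M_0\subseteq P$ is the initial marking. Each place $p$ has a nonempty closed interval
$\Isp(p)\subseteq[0,\infty)$, with rational bounds; the upper bound may be $\infty$.

A transition may fire when each input place $p$ holds a live token whose age lies in $\Isp(p)$.
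It then consumes these tokens and creates one in each output place. No live token may grow
older than its upper bound. When this blocks the net, a special transition $\mathit{Err}$
declares the expired tokens dead; it does not occur in the sequences studied here. Two
transitions are \emph{in conflict} if they share an input place. As in \cite{BB10}, nets are
\emph{safe}: no place ever holds two tokens. We take all presets to be
nonempty.\footnote{This loses nothing. In a safe net, a transition without input places has no
output places either, since it could otherwise fire twice in a row. Its firing changes no class.}

\subsection{The CSCG of P-TPN}

A CSCG state class is a triple $\beta=(M,\Deadp,\psi)$, where $M$ is a marking and
$\Deadp\subseteq M$ is its set of dead tokens. Each live token $p\in M-\Deadp$ has a real
variable $\up$, the date at which it is consumed or dies. Let $V$ be the set of these
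variables. The formula $\psi$ is a consistent conjunction of \emph{triangular} constraints
$x-y\le c$ over $V$, and its set of solutions is the \emph{domain} of $\beta$.

A projection of such a domain is again defined by triangular constraints. It is computed in the
usual way: put the formula in canonical form, by tightening all bounds along shortest paths,
and delete the constraints on the unwanted variables \cite{BY04}.

For a finite set $X$ of variables, $\min X$ denotes their least value, with
$\min\emptyset=+\infty$. Thus $y\le\min X$ abbreviates the triangular constraints
$y-x\le 0$, $x\in X$.

Let $t$ be a transition with $\Pre(t)\subseteq M-\Deadp$. Its firing deletes the variables
$D_t=\{\up\mid p\in\Pre(t)\}$ and introduces new variables $N_t=\{\up^{\,t}\mid p\in\Post(t)\}$.
A further new variable $\ut$, the firing date, is tied to them by the \emph{local formula}
\[
 L_t\;=\;\bigwedge_{p\in\Pre(t)}\up=\ut\ \ \wedge
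        \bigwedge_{p\in\Post(t)}\up^{\,t}-\ut\in\Isp(p).
\]
The firing rule of \cite{BB10} reads as follows. The transition $t$ is \emph{firable} from
$\beta$ if
\begin{equation}\label{eq:rule}
 \psi\ \wedge\ L_t\ \wedge\ \ut\le\min V
\end{equation}
is consistent. The class $\suc(\beta,t)$ then has marking $(M-\Pre(t))\cup\Post(t)$ and the same
dead tokens. Its domain is the projection of \eqref{eq:rule} on $(V-D_t)\cup N_t$, with the
superscripts dropped. We call $\ut\le\min V$ the \emph{guard} of the firing. For a sequence
$\omega$, the class $\suc(\beta,\omega)$ is obtained by iterating the rule, and it is empty if
some firing is impossible.

\subsection{Interleaving in the P-TPN state class graph}

Since $D_t$ is nonempty and residence times are nonnegative, $L_t$ implies
\begin{equation}\label{eq:local}
 \min D_t\;=\;\ut\;\le\;\min N_t .
\end{equation}
This is enough to turn the guards of a whole sequence into a single chain of inequalities.

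\begin{proposition}\label{prop}
Let $V_0,\dots,V_m$ be finite sets of variables with $D_{t_f}\subseteq V_{f-1}$ and
$V_f=(V_{f-1}-D_{t_f})\cup N_{t_f}$ for $f\in[1,m]$. For every valuation that satisfies
\eqref{eq:local} for $t_1,\dots,t_m$,
\[
 \bigwedge_{f\in[1,m]}\ut_f\le\min V_{f-1}
 \quad\Longleftrightarrow\quad
 \ut_1\le\ut_2\le\dots\le\ut_m\le\min V_m .
\]
\end{proposition}

\begin{proof}
Write $V_{f-1}=R\cup D_{t_f}$ and $V_f=R\cup N_{t_f}$. By \eqref{eq:local}, both sides of
\begin{equation}\label{eq:key}
 \min V_{f-1}\;=\;\min(\ut_f,\ \min V_f)
\end{equation}
are equal to $\min(\ut_f,\min R)$. Iterating, $\min V_{f-1}=\min(\ut_f,\dots,\ut_m,\min V_m)$.
So the left-hand side of the equivalence says that each term of the list
$\ut_1,\dots,\ut_m,\min V_m$ is at most all the later terms.
\end{proof}

For a set $T_m$ of $m\ge1$ transitions, let $\Omega(T_m)$ be the set of its interleavings, that
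is, of the sequences containing each of its elements once.

\begin{theorem}[{\cite[Theorem~1]{BB10}}]\label{th1}
Let $\beta=(M,\Deadp,\psi)$ be a CSCG state class of a safe P-TPN, and let $T_m$ be a set of
transitions, each firable from $\beta$ and no two in conflict. Put
\begin{equation}\label{eq:Phi}
 V'=\Bigl(V-\bigcup_{t\in T_m}D_t\Bigr)\cup\bigcup_{t\in T_m}N_t,
 \qquad
 \Phi\;=\;\psi\ \wedge\bigwedge_{t\in T_m}\bigl(L_t\ \wedge\ \ut\le\min V'\bigr).
\end{equation}
Then every $\omega\in\Omega(T_m)$ is firable from $\beta$, and
$\bigcup_{\omega\in\Omega(T_m)}\suc(\beta,\omega)$ is a nonempty state class $(M',\Deadp,\psi')$.
Its marking is $M'=(M-\bigcup_{t\in T_m}\Pre(t))\cup\bigcup_{t\in T_m}\Post(t)$. The conjunction
of triangular constraints $\psi'$ is obtained by putting $\Phi$ in canonical form, eliminating
the variables outside $V'$, and dropping the superscripts.
\end{theorem}

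\begin{proof}
\emph{The union.} Let $\omega=t_1\dots t_m\in\Omega(T_m)$ and $V_0=V$. The presets are disjoint,
so each $t_f$ still finds its original input tokens when its turn comes. Hence $D_{t_f}$,
$N_{t_f}$ and $L_{t_f}$ do not depend on $\omega$, and $\omega$ ends with the marking $M'$ and
the variables $V_m=V'$. Apply the firing rule $m$ times. We may drop the superscripts at the end,
because the net is safe. We may also project at the end, because an eliminated variable never
occurs again. So the domain of $\suc(\beta,\omega)$ is the projection on $V'$ of
$\psi\wedge\bigwedge_f(L_{t_f}\wedge\ut_f\le\min V_{f-1})$. By Proposition~\ref{prop}, this
formula is equivalent to
\begin{equation}\label{eq:ordered}
 \Phi\ \wedge\ \ut_1\le\dots\le\ut_m .
\end{equation}
Every solution of $\Phi$ satisfies \eqref{eq:ordered} for some $\omega$: sort the transitions by
date. The union is therefore the projection of $\Phi$, and all the constraints of $\Phi$ are
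triangular.

\emph{Firability.} For each $t\in T_m$, take a solution $v_t$ of \eqref{eq:rule} and translate it
so that $\ut=0$. Then $v_t$ is nonnegative on $V$ and zero on the inputs of $t$. Let $v$ be the
pointwise minimum of the $v_t$ on $V$. It satisfies each constraint $x-y\le c$ of $\psi$, since
for a $t$ with $v(y)=v_t(y)$ we have
\[
 v(x)\le v_t(x)\le v_t(y)+c=v(y)+c .
\]
Moreover, $v$ is nonnegative, and zero on the inputs of every $t\in T_m$. Extend $v$ by setting
all firing dates to $0$ and each new variable to the lower bound of its interval. The result
satisfies \eqref{eq:ordered} for every $\omega$.
\end{proof}

When $\ut\le\min V'$ is split into constraints on the remaining tokens and constraints on the
created ones, $\Phi$ is exactly the formula of \cite[Theorem~1]{BB10}.

As an example, take the net of \cite[Figure~2.a]{BB10}. Transition $t_1$ moves a token from $p_1$
to $p_3$, and $t_2$ moves one from $p_2$ to $p_4$, with $\Isp(p_3)=[1,1]$ and $\Isp(p_4)=[2,2]$.
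The initial domain is $-3\le\up_1-\up_2\le1$. For $T_m=\{t_1,t_2\}$, the formula $\Phi$ gives
$\up_3=\ut_1+1$, $\up_4=\ut_2+2$ and $-1\le\ut_1-\ut_2\le1$. The union is thus
$-2\le\up_3-\up_4\le0$. The part with $\ut_1\le\ut_2$ is reached by $t_1t_2$, and the part with
$\ut_2\le\ut_1$ by $t_2t_1$.

The second half of the proof cannot be replaced by an appeal to the absence of conflict. Suppose
that three tokens had the convex, but not triangular, domain $\up_1+\up_2-2\up_3=1$. A
transition consuming only $p_1$ would be firable, at $(0,1,0)$. So would one consuming only
$p_2$, at $(1,0,0)$. Yet firing both requires $\up_1,\up_2\le\up_3$, which is impossible.

The proof uses safety only to name tokens by their places. It therefore also covers the
extension to unsafe nets with multiple-server semantics noted in \cite{BB10}. There, each token
has its own variable, and $T_m$ is a set of firable enabling instances that use pairwise
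disjoint sets of tokens.

\section{A-Time Petri Nets}

In an A-TPN, the intervals $\Isa(p,u)$ are attached to the arcs $(p,u)$ with $p\in\Pre(u)$. An
arc is enabled when its place is marked, and it is arcs, not tokens, that die. We write $p^\circ$
for the set of output transitions of $p$, and keep the other conventions of Section~2.

\subsection{The CSCG of the A-TPN}

A class is a triple $\gamma=(M,\Deada,\psi)$, where $\Deada$ is the set of dead arcs. Now $V$
contains one variable $x_{p,u}$ for each enabled arc $(p,u)$ that is not dead.

Let $t$ be a transition whose input arcs are all enabled and not dead. Consuming a token removes
every arc that leaves its place, so we put
\[
 D_t=\{x_{p,u}\in V\mid p\in\Pre(t)\},\qquad
 N_t=\{x^t_{p,u}\mid p\in\Post(t),\ u\in p^\circ\},
\]
\[
 L_t\;=\;\bigwedge_{p\in\Pre(t)}x_{p,t}=\ut\ \ \wedge\ \ \ut\le\min D_t\ \ \wedge
 \bigwedge_{p\in\Post(t),\,u\in p^\circ}x^t_{p,u}-\ut\in\Isa(p,u).
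\]
With these definitions, firability and $\suc(\gamma,t)$ are given by \eqref{eq:rule} as before,
and the dead arcs become $\Deada-(\Pre(t)\times T)$. This is the firing rule of \cite{BB10}: the
conjunct $\ut\le\min D_t$ only repeats a part of the guard.

\subsection{Interleaving in the CSCG of A-TPN}

\begin{theorem}[{\cite[Theorem~2]{BB10}}, with a corrected formula]\label{th2}
Let $\gamma=(M,\Deada,\psi)$ be a CSCG state class of a safe A-TPN, and let $T_m$ be a set of
transitions, each firable from $\gamma$ and no two in conflict. Then every
$\omega\in\Omega(T_m)$ is firable from $\gamma$, and
$\bigcup_{\omega\in\Omega(T_m)}\suc(\gamma,\omega)$ is a nonempty state class
$(M',\Deada',\psi')$. Here $\Deada'=\Deada-\bigcup_{t\in T_m}(\Pre(t)\times T)$, while $M'$ and
$\psi'$ are as in Theorem~\ref{th1}, with $D_t$, $N_t$ and $L_t$ taken from Section~3.1.
\end{theorem}

\begin{proof}
The formula $L_t$ again implies \eqref{eq:local}, and disjoint presets give disjoint sets $D_t$.
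So the proof of Theorem~\ref{th1} applies, the inputs of $t$ being the variables $x_{p,t}$ with
$p\in\Pre(t)$. In its last step, the extra conjunct $\ut\le\min D_t$ holds because $\ut=0$ and
$v\ge0$.
\end{proof}

The remark on unsafe nets carries over, with one variable for each token and each of its live
outgoing arcs.

The formula printed in \cite[Theorem~2]{BB10} is $\Phi$ without the conjuncts $\ut\le\min D_t$.
The two agree when no input place of a transition of $T_m$ has a second live outgoing arc. In
general these conjuncts are needed, even for $m=1$. Take $M_0=\{p_1,p_2\}$ and four input arcs,
with
\[
 \Isa(p_1,t_1)=[0,2],\quad \Isa(p_1,t_2)=[0,0],\quad
 \Isa(p_2,t_3)=[2,2],\quad \Isa(p_3,t_4)=[0,0].
\]
Let $\Post(t_1)=\{p_3\}$, let the other postsets be empty, and write $x_{ij}$ for $x_{p_i,t_j}$.
The initial domain is $0\le x_{11}-x_{12}\le2\ \wedge\ x_{23}-x_{12}=2$. The guard of $t_1$
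forces $x_{11}=x_{12}$, so the successor by $t_1$ has domain $x_{23}-x_{34}=2$. For
$T_m=\{t_1\}$, the printed formula omits $\ut_1\le x_{12}$ and gives the strictly larger domain
$0\le x_{23}-x_{34}\le2$.

\section{Conclusion}

In the CSCG of a safe P-TPN or A-TPN, the interleavings of firable transitions that are not in
conflict together reach a single nonempty class. Identity \eqref{eq:key} reduces the guards of
any sequence to a chain of dates, and the union over all interleavings removes the order from
this chain. Closure under pointwise minimum shows that all the transitions can fire at the same
date, and hence in any order.

The proof needs the variables created by a transition, and their local formula, to be the same
in every interleaving. As observed in \cite{BB10}, this is what fails for T-TPN. There, a
transition enabled jointly by two firings has its interval measured from whichever comes last.

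\end{document}
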